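\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{argmax}

\title{Entropic optimal transport from noisy data:\\ minimax rates by maximum-likelihood deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
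We study the estimation of entropic optimal transport between two measures on the unit ball of $\R^d$, from $n$ samples of each corrupted by Gaussian noise of fixed, known variance. Let $L=\log n/\log\log n$. In fixed dimension, and for regularization $\eps$ in a bounded range, the minimax risk for the cost lies between constant multiples of $L^{-1}e^{-(1\pm\delta)L\arsinh(\pi\eps/2)}$ for every $\delta\in(0,1)$, and maximum-likelihood deconvolution attains the upper bound. A fixed penalty therefore turns a logarithmic rate into one that beats every power of $\log n$, though no power of $n$. For fixed $\eps\in(0,1]$, this rate persists in every dimension, up to the constant in the exponent and an unavoidable term of order $\sqrt{d/n}\wedge1$. When $L^2\le d\le\sqrt n$, the regularization needed to beat every power of $\log n$ is $L^{-1/2+o(1)}$, against $L^{-1+o(1)}$ in fixed dimension.
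\end{abstract}

\section{Introduction}

Optimal transport is often computed between point clouds that come out of a measuring device, and it is usually computed with an entropic penalty~\cite{Cut13,PC19}. When the points are observed exactly, the statistical effect of this penalty is well understood: it replaces a rate of estimation that deteriorates with the dimension~\cite{MN24} by the parametric rate~\cite{GCB19,MN19,RS22}. For corrupted observations, the starting point is an identity of Rigollet and Weed~\cite{RW18}, according to which the maximum-likelihood estimator for Gaussian deconvolution is a projection in entropic optimal transport. They read it as a sign that transport problems with Gaussian measurement error call for entropic regularization. The identity, however, concerns the estimation of a single distribution. It does not say how well the transport between two distributions can be recovered from noisy data, or whether the penalty makes this easier.

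In this note, we answer these questions for measures supported in a known ball and noise of fixed, known variance. In fixed dimension we find the minimax rate for the entropic cost, with the sharp constant in the exponent, uniformly over all bounded levels of regularization including zero (Theorem~\ref{thm:main}). The projection of Rigollet and Weed attains it. For a fixed positive penalty, the same exponent governs the entropic map and the density of the optimal plan (Proposition~\ref{prop:map}), whereas a quadratic penalty leaves the rate logarithmic (Proposition~\ref{prop:quad}). We then let the dimension grow. For a fixed entropic penalty of size at most one, the cost can be estimated consistently if and only if $d=o(n)$. The amount of regularization that is needed depends on the dimension, and we locate it with the help of a theorem on the approximate degree of Boolean formulas (Theorems~\ref{thm:high} and~\ref{thm:lower}).

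\section{Entropic optimal transport}

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^d$, $\cP(B)$ for the probability measures on $B$, and $\cM(\mu,\nu)$ for the couplings of $\mu$ and $\nu$. For $\gamma\in\cM(\mu,\nu)$, the mutual information $I(\gamma)$ is the Kullback--Leibler divergence of $\gamma$ from $\mu\otimes\nu$.

\begin{defin}
For $\eps\ge0$, the \emph{entropic optimal transport cost} is
\[
W_\eps(\mu,\nu):=\min_{\gamma\in\cM(\mu,\nu)}\int\frac12\|x-y\|^2\dd\gamma+\eps I(\gamma),
\]
where the penalty is omitted if $\eps=0$.
\end{defin}

On $\cP(B)$ we have $0\le W_\eps\le2$. For fixed $d$, $W_\eps\to W_0$ uniformly as $\eps\to0$ (see~\cite{GCB19}), so we give all proofs for $\eps>0$ and obtain the case $\eps=0$ as a limit. Expanding the square gives
\begin{equation}\label{eq:split}
W_\eps(\mu,\nu)=\frac12\int\|x\|^2\dd(\mu+\nu)-S_\eps(\mu,\nu),\qquad
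S_\eps(\mu,\nu):=\max_{\gamma\in\cM(\mu,\nu)}\int\ip xy\dd\gamma-\eps I(\gamma).
\end{equation}

We recall the duality theory for $\eps>0$~\cite{Nut22}. Let
\[
\Lambda_\nu g(x):=\eps\log\int e^{(\ip xy-g(y))/\eps}\dd\nu(y).
\]
For $\mu,\nu\in\cP(B)$, there is a unique pair of \emph{potentials} $(f,g)$ with $f=\Lambda_\nu g$, $g=\Lambda_\mu f$ and $f(0)=0$. The optimal coupling has density
\[
k_{\mu,\nu}(x,y):=e^{(\ip xy-f(x)-g(y))/\eps}
\]
with respect to $\mu\otimes\nu$. Moreover, $S_\eps(\mu',\nu)\le\int f\dd\mu'+\int g\dd\nu$ for all $\mu'\in\cP(B)$, with equality when $\mu'=\mu$. The potential $f$ belongs to the class of log-Laplace transforms
\[
\cF_\eps:=\Big\{x\mapsto\eps\log\int e^{\ip xy/\eps}\dd\alpha(y)\ :\ \alpha\in\cP(B)\Big\},
\]
and so does $g-g(0)$. These functions are $1$-Lipschitz, so $|f|\le1$ and $|g|\le2$ on $B$.

Bounding the variation of the cost by a supremum over potentials is a standard step~\cite{MN19}. In the worst case, this bound is an equality.

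\begin{prop}\label{prop:modulus}
For $\eps>0$ and $\mu,\mu'\in\cP(B)$,
\[
\sup_{\nu\in\cP(B)}\big\{S_\eps(\mu,\nu)-S_\eps(\mu',\nu)\big\}=\sup_{f\in\cF_\eps}\int f\dd(\mu-\mu').
\]
\end{prop}
\begin{proof}
The potentials of $(\mu',\nu)$ give the inequality $\le$. Conversely, let $f\in\cF_\eps$ be associated with $\alpha$, and set $g=\Lambda_\mu f$ and $\mathrm d\nu=e^{g/\eps}\dd\alpha$. By Fubini's theorem $\nu$ is a probability measure, and $\Lambda_\nu g=f$. Hence $(f,g)$ are the potentials of $(\mu,\nu)$, and $S_\eps(\mu,\nu)-S_\eps(\mu',\nu)\ge\int f\dd(\mu-\mu')$.
\end{proof}

\section{Deconvolution}

Let $\mu,\nu\in\cP(B)$ be unknown. We observe
\[
Y_i=X_i+Z_i,\qquad Y_i'=X_i'+Z_i',\qquad i=1,\dots,n,
\]
where $X_i\sim\mu$, $X_i'\sim\nu$ and $Z_i,Z_i'\sim\cN(0,\sigma^2I_d)$ are all independent, and $\sigma>0$ is known. A ball of another radius is handled by rescaling. Let $\varphi_\sigma$ be the density of the noise and $p_\mu:=\varphi_\sigma\star\mathrm d\mu$ that of $Y_i$. We write $h(\mu,\mu'):=\|\sqrt{p_\mu}-\sqrt{p_{\mu'}}\|_{L^2}$ for the Hellinger distance between the convolved measures. Our object of study is the minimax risk
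\[
\cR_{n,d}(\eps):=\inf_{\hat W}\sup_{\mu,\nu\in\cP(B)}\E\big|\hat W-W_\eps(\mu,\nu)\big|.
\]

The maximum-likelihood estimator (MLE) of $\mu$ over a class $\cQ$ is any measurable choice of
\[
\hat\mu\in\argmax_{\mu'\in\cQ}\sum_{i=1}^n\log p_{\mu'}(Y_i),
\]
and $\hat\nu$ is defined in the same way. We use two classes: $\cP(B)$, and its elements with at most $N$ atoms. Both are closed under domination, so by~\cite[Theorem~1]{RW18} the MLE is the projection of the empirical measure onto $\cQ$ with respect to $W_{\sigma^2}$. Later work has used this projection for mixture models~\cite{MNVN20} and for privatized data~\cite{RCO24}.

Gaussian deconvolution is notoriously slow. In Wasserstein distance the rates are logarithmic~\cite{DM13}, and for bounded measures on the line the minimax rate is $1/L$~\cite{WY20,RW19}, where
\[
L:=\frac{\log n}{\log\log n}.
\]
The reason is that the data determine about $L$ moments. The link between estimating a \emph{linear} functional and approximating its integrand by polynomials is due to~\cite{LNS99,CL11}. See~\cite{PW19} for a general theory, \cite{BC09} for analytic integrands, and~\cite{VKVK19} for its use in the analysis of a nonparametric MLE. We follow this approach, which Proposition~\ref{prop:modulus} makes available for the nonlinear functional $W_\eps$. To our knowledge, the existing rates for entropic transport~\cite{GCB19,MN19,RS22} all concern uncorrupted samples, for which the risk is at most of order $n^{-1/2}$ in every dimension when $\eps>0$ is fixed~\cite{RS22}.

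\section{The minimax rate in fixed dimension}

Define
\[
a=a(\eps):=\arsinh(\pi\eps/2).
\]

\begin{thm}\label{thm:main}
Fix $d\ge1$, $\sigma>0$, $\bar\eps>0$ and $\delta\in(0,1)$, and let $\hat\mu,\hat\nu$ be the MLEs over $\cP(B)$. There exist $c,C,n_0>0$ such that, for all $n\ge n_0$ and all $\eps\in[0,\bar\eps]$,
\[
\frac cL\,e^{-(1+\delta)aL}\le\cR_{n,d}(\eps)\le\sup_{\mu,\nu\in\cP(B)}\E\big|W_\eps(\hat\mu,\hat\nu)-W_\eps(\mu,\nu)\big|\le\frac CL\,e^{-(1-\delta)aL}.
\]
The constants in the lower bound do not depend on $d$.
\end{thm}

As long as $\eps\lesssim1/L$, the risk is of order $1/L$ and regularization brings nothing. For fixed $\eps>0$, the risk is
\[
n^{-(a+o(1))/\log\log n}.
\]
To reach accuracy $\eta$, the logarithm of the sample size must thus be of order $\eta^{-1}\log(1/\eta)$ without the penalty, and of order $\log(1/\eta)\log\log(1/\eta)$ with it. In this sense the recommendation of~\cite{RW18} is correct. On the other hand, no fixed penalty restores a polynomial rate.

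Entropic transport enters the estimator twice: with parameter $\sigma^2$ to deconvolve each sample, and with parameter $\eps$ to compare the results. The first step does not depend on $\eps$. The value $\eps=\sigma^2$ has no special role in the second step, and the exponent $a$ depends on neither $\sigma$ nor $d$.

\begin{proof}
\emph{Upper bound.} Put $\theta=\delta/3$ and $s=(1-\theta)a$, and let
\[
\Omega_s:=\{z\in\mathbb C^d:\ \|\mathrm{Re}\,z\|\le\cosh s,\ \|\mathrm{Im}\,z\|\le\sinh s\}.
\]
By convexity, $\sinh s\le(1-\theta)\pi\eps/2$. Since $\cos((1-\theta)\pi/2)\ge\theta$, every $z\in\Omega_s$ and $\alpha\in\cP(B)$ satisfy
\begin{equation}\label{eq:zerofree}
\mathrm{Re}\int e^{\ip zy/\eps}\dd\alpha(y)\ge\theta\int e^{\ip{\mathrm{Re}\,z}y/\eps}\dd\alpha(y).
\end{equation}
Every $f\in\cF_\eps$ is therefore holomorphic near $\Omega_s$, with $\|\nabla f\|\le1/\theta$ on $\Omega_s$.

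By Lemma~\ref{lem:mle}(i), there is an event of probability at least $1-6/n$ on which $h(\hat\mu,\mu)^2$ and $h(\hat\nu,\nu)^2$ are at most $C(\log n)^{d+1}/n$. We work on this event. Let $F$ be real on $B$ and holomorphic near $\Omega_s$, with $F(0)=0$ and $\|\nabla F\|\le M$ on $\Omega_s$. Take $m=\lceil(1-\theta)L\rceil$. Lemma~\ref{lem:approx} gives a polynomial $P$ of degree at most $m$ with
\[
\sup_B|F-P|\le\frac{CM}L\,e^{-(1-\theta)^3aL}.
\]
In particular $\sup_B|P|\le CM$. Since $(Cm)^{m/2}\le n^{(1-\theta)/2+o(1)}$, Lemma~\ref{lem:poly} yields $|\int P\dd(\hat\mu-\mu)|\le Mn^{-\theta/4}$ for large $n$. Now $e^{-aL}/L=n^{-o(1)}$ uniformly in $\eps\le\bar\eps$, and $(1-\theta)^3\ge1-\delta$. We obtain
\begin{equation}\label{eq:analytic}
\Big|\int F\dd(\hat\mu-\mu)\Big|\le\frac{CM}L\,e^{-(1-\delta)aL},
\end{equation}
and the same bound holds for $\hat\nu-\nu$. Apply it to all $F\in\cF_\eps$ and to $F(x)=\|x\|^2/2$. Changing one marginal at a time, \eqref{eq:split} and Proposition~\ref{prop:modulus} give the claimed bound on our event. Its complement contributes at most $12/n$ to the risk.

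\emph{Lower bound.} The function $f_0(x)=\eps\log\cosh(x_1/\eps)$ belongs to $\cF_\eps$. We expand it along the curve $x=e_1\sin t$. We have $\cosh(u/\eps)=\prod_{j\ge1}(1+u^2/b_j^2)$ with $b_j=(j-\frac12)\pi\eps$, and
\[
\log(\sin^2t+\sinh^2r)=2r-\log4-2\sum_{m\ge1}\frac{e^{-2mr}}m\cos2mt,\qquad r>0.
\]
It follows that
\begin{equation}\label{eq:fourier}
f_0(e_1\sin t)=c_0-\sum_{m\ge1}c_m\cos2mt,\qquad c_m=\frac{2\eps}m\sum_{j\ge1}e^{-2m\arsinh b_j}.
\end{equation}
Since $\arsinh b_j\le a+(j-1)\pi\eps$,
\begin{equation}\label{eq:cm}
c_m\ge\frac{2\eps}m\cdot\frac{e^{-2ma}}{1-e^{-2\pi m\eps}}\ge\frac{e^{-2ma}}{\pi m^2}.
\end{equation}

Let $J=\lceil\delta L/8\rceil$ and $N=J+\lceil(1+\delta/4)L/2\rceil$. Let $K_J(t)=\sum_{|j|<J}(1-|j|/J)e^{\mathrm ijt}\ge0$ be the Fej\'er kernel. Define $\mu_\pm$ as the law of $e_1\sin t$ when $t$ has density $(1\pm\cos2Nt)K_J(2t)$ with respect to the uniform measure on $[0,2\pi]$. Since
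\[
\cos(2Nt)K_J(2t)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)\cos2(N+j)t,
\]
these are probability measures whose moments agree up to degree $2(N-J)\ge(1+\delta/4)L$. By \eqref{eq:fourier} and \eqref{eq:cm},
\[
\int f_0\dd(\mu_--\mu_+)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)c_{N+j}\ge\frac{J\,e^{-2(N+J)a}}{\pi(N+J)^2}.
\]
For large $n$ we have $2(N+J)\le(1+\delta)L$, and Lemma~\ref{lem:lecam} concludes the proof.
\end{proof}

\section{The effect of the dimension}

The constant $C$ in Theorem~\ref{thm:main} depends on $d$, and the proof uses polynomial approximation results that deteriorate with $d$. To treat all dimensions, we deconvolve on a principal subspace, as in~\cite{DWYZ23} for finite mixtures, and we limit the number of atoms, as in~\cite{LB99}.

Let $N=\lceil n^{1/4}\rceil$. Let $V$ be the span of the $\min(N,d)$ leading eigenvectors of $\sum_{i\le n/2}(Y_iY_i^\top+Y_i'Y_i'^\top)$, and let $\Pi$ be the orthogonal projection onto $V$. From the projected observations $\Pi Y_i$ and $\Pi Y_i'$ with $i>n/2$, compute the MLEs $\tilde\mu$ and $\tilde\nu$ over measures on $B\cap V$ with at most $N$ atoms. Finally, let $\tilde W_\eps$ be the point of $[0,2]$ closest to
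\[
\frac1{2n}\sum_{i=1}^n\big(\|Y_i\|^2+\|Y_i'\|^2\big)-d\sigma^2-S_\eps(\tilde\mu,\tilde\nu).
\]

\begin{thm}\label{thm:high}
There exist $c,C,n_0>0$, depending only on $\sigma$, such that for all $n\ge n_0$, all $d\ge1$ and all $\eps\in(0,1]$,
\[
\sup_{\mu,\nu\in\cP(B)}\E\big|\tilde W_\eps-W_\eps(\mu,\nu)\big|\le Ce^{4/\eps}\sqrt{\frac dn}+\frac C{\eps L}\,e^{-c\eps^2L}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix $\sigma>0$ and $\delta\in(0,1)$. There exists $n_0$ such that the following hold for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] For all $d\ge1$ and $\eps\ge0$, we have $\cR_{n,d}(\eps)\ge\frac18\min\{1,\sigma^2\sqrt{d/n}\}$.
\item[(b)] If $d\ge50L$ and $\eps\le1/(25L)$, then $\cR_{n,d}(\eps)\ge1/16$.
\item[(c)] If $d\ge L^{1+\delta}$ and $\eps\le L^{-1/2-\delta}$, then $\cR_{n,d}(\eps)\ge L^{-1/2-\delta}$.
\end{enumerate}
\end{thm}

For fixed $\eps\in(0,1]$, the three theorems give, uniformly in $d$,
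\[
\cR_{n,d}(\eps)\asymp\min\Big\{1,\sqrt{d/n}\Big\}+n^{-\Theta(1/\log\log n)}.
\]
Consistent estimation is thus possible exactly when $d=o(n)$, whereas part (b) shows that it fails for the unregularized cost as soon as $d\ge50L$.

When $\eps$ is allowed to vanish, there are two thresholds. Suppose that $L^2\le d\le\sqrt n$. Consistency fails for $\eps\le1/(25L)$ and holds when $\eps L\to\infty$. The risk is still at least a power of $1/L$ for $\eps\le L^{-1/2-\delta}$, and it is smaller than every such power for $\eps\ge L^{-1/2+\delta}$. In fixed dimension, the latter transition occurs at $\eps=L^{-1+o(1)}$. In particular, the factor $\eps^2$ in the exponent of Theorem~\ref{thm:high} cannot be replaced by $\eps^p$ for any $p<2$. We do not know the exact rate between the two thresholds, or the sharp exponent when $d$ grows. We also make no claim about the computational cost of $\tilde\mu$ and $\tilde\nu$.

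\begin{proof}[Proof of Theorem~\ref{thm:high}]
The error is at most $2$, so we may assume that $d\le n$ and $\eps L\ge1$. The variables $\|Y_i\|^2$ and $\|Y_i'\|^2$ have variance at most $Cd$. The second moments in \eqref{eq:split} are therefore estimated with expected error at most $C\sqrt{d/n}$.

Let $\Sigma=\int xx^\top\dd(\mu+\nu)$. Let $\hat\Sigma$ be the average of $Y_iY_i^\top+Y_i'Y_i'^\top-2\sigma^2I_d$ over $i\le n/2$. The observations are subgaussian with a dimension-free constant, so $\E\|\hat\Sigma-\Sigma\|_{\rm op}\le C\sqrt{d/n}$~\cite[Section~4.7]{Ver18}. Since $\operatorname{tr}\Sigma\le2$, Weyl's inequality shows that every unit vector $v\perp V$ satisfies $v^\top\Sigma v\le2/N+2\|\hat\Sigma-\Sigma\|_{\rm op}$. Writing $\Pi\mu$ for the image of $\mu$ under $\Pi$, Lemma~\ref{lem:pca} gives
\[
\E\big|S_\eps(\mu,\nu)-S_\eps(\Pi\mu,\Pi\nu)\big|\le Ce^{4/\eps}\big(n^{-1/4}+\sqrt{d/n}\big).
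\]
Moreover, $e^{4/\eps}n^{-1/4}\le e^{4L}n^{-1/4}\le n^{-1/5}$ for large $n$.

Conditionally on $V$, the remaining projected observations follow the deconvolution model in $V$, with marginals $\Pi\mu$ and $\Pi\nu$. By Lemma~\ref{lem:mle}(ii), with probability $1-O(1/n)$, both $h(\tilde\mu,\Pi\mu)$ and $h(\tilde\nu,\Pi\nu)$ are at most $Cn^{-1/16}$. Apply Lemma~\ref{lem:heat} with $m=\lfloor L/64\rfloor$, so that $m^m\le n^{1/64}$. Together with Proposition~\ref{prop:modulus}, it yields
\[
\E\big|S_\eps(\tilde\mu,\tilde\nu)-S_\eps(\Pi\mu,\Pi\nu)\big|\le\frac C{\eps L}e^{-c\eps^2L}+Cn^{-1/64}.
\]
The first term on the right is at least $n^{-o(1)}$, uniformly in $\eps\le1$. It therefore absorbs $n^{-1/64}$ and $n^{-1/5}$.
\end{proof}

Part (c) of Theorem~\ref{thm:lower} rests on the following result of Sherstov~\cite{She22}. A \emph{DNF of width $w$} is a disjunction of conjunctions of at most $w$ literals. \emph{For every $\kappa>0$ there exist $w$ and $c>0$ such that, for all large $D$, some DNF $\phi:\{-1,1\}^D\to\{0,1\}$ of width $w$ cannot be approximated uniformly within $1/3$ by any polynomial of degree less than $cD^{1-\kappa}$.}

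\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) This obstruction comes from the second moments. Take $\nu=\delta_0$, and let $\mu$ be either $\delta_0$ or the uniform measure on $\{\pm t/\sqrt d\}^d$, where $t^2=\min\{1,\sigma^2\sqrt{d/n}\}$. The two costs differ by $t^2/2$. The $\chi^2$ divergence between the two laws of the sample is
\[
\cosh\Big(\frac{t^2}{\sigma^2d}\Big)^{nd}-1\le e^{1/2}-1,
\]
so their total variation distance is at most $1/2$. The claim follows from the two-point bound in Lemma~\ref{lem:lecam}.

(b) Let $m=\lceil1.2L\rceil\le1.25L$ and $D=40m\le d$. By Hoeffding's inequality, a given point of $\{\pm D^{-1/2}\}^D$ has inner product larger than $1/2$ with at most a fraction $e^{-5m}$ of this cube. A greedy selection thus gives $\lfloor e^{5m}\rfloor$ unit vectors with pairwise inner products at most $1/2$. The polynomials of degree at most $m$ in $D$ variables form a space of dimension $\binom{41m}m\le(41e)^m<\lfloor e^{5m}\rfloor$. Some nonzero signed measure on our vectors therefore annihilates all of them. Normalize its positive and negative parts to obtain probability measures $\mu$ and $\mu'$ with disjoint supports.

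Let $f\in\cF_\eps$ be associated with the uniform measure on the support of $\mu$. Then $f\ge1-5m\eps\ge3/4$ on the support of $\mu$, and $f\le1/2$ on the support of $\mu'$. Lemma~\ref{lem:lecam} gives the claim.

(c) Let $D=\lfloor L^{1+\delta}\rfloor$, and choose $\kappa$ with $(1+\delta)(1-\kappa)>1$. Identify $\{-1,1\}^D$ with $\{\pm D^{-1/2}\}^D\subset B$, and let $\phi$ be Sherstov's formula. For large $n$, no polynomial of degree at most $2L$ approximates $\phi$ within $1/3$. By linear programming duality, there are probability measures $\mu,\mu'$ on the cube whose moments agree up to degree $2L$ and for which $\int\phi\dd(\mu-\mu')\ge2/3$.

By splitting conjunctions, we may assume that each involves exactly $w$ distinct variables. There are at most $(2D)^w$ of them. To each conjunction $A$ associate the unit vector $y_A\in\{0,\pm w^{-1/2}\}^D$ that records its literals, and put $\rho=(wD)^{-1/2}$. For $x$ in the cube, $\ip x{y_A}=w\rho$ if $x$ satisfies $A$, and $\ip x{y_A}\le(w-2)\rho$ otherwise. Let $f\in\cF_\eps$ be associated with
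\[
\alpha\propto e^{(w-2)\rho/\eps}\delta_0+\sum_A\delta_{y_A}.
\]
Comparing a sum with its largest term shows that, on the cube,
\[
f=\mathrm{const}+2\rho\,\phi+r,\qquad0\le r\le\eps\log\big(1+(2D)^w\big).
\]
Since $\rho\ge w^{-1/2}L^{-1/2-\delta/2}$ and $\eps\le L^{-1/2-\delta}$, we have $r\le\rho/3$ for large $n$. Hence $\int f\dd(\mu-\mu')\ge\rho$, and Lemma~\ref{lem:lecam} gives $\cR_{n,d}(\eps)\ge\rho/4\ge L^{-1/2-\delta}$ for large $n$.
\end{proof}

\section{Extensions}

\subsection{Plans and maps}

The optimal plan cannot be estimated in Wasserstein distance faster than its marginals. Its density $k_{\mu,\nu}$ can, and so can the \emph{entropic map}~\cite{PN21}
\[
T_{\mu,\nu}(x):=\int y\,k_{\mu,\nu}(x,y)\dd\nu(y).
\]

\begin{prop}\label{prop:map}
Fix $d\ge1$, $\sigma>0$ and $\eps>0$. Over $\mu,\nu\in\cP(B)$, the minimax risks for estimating $k_{\mu,\nu}$ in $L^\infty(B\times B)$ and $T_{\mu,\nu}$ in $L^\infty(B)$ are both $e^{-(1+o(1))aL}$. They are attained by $k_{\hat\mu,\hat\nu}$ and $T_{\hat\mu,\hat\nu}$, where $\hat\mu,\hat\nu$ are the MLEs over $\cP(B)$.
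\end{prop}
\begin{proof}
Fix $\delta\in(0,1)$, and let constants depend on $d,\sigma,\eps$ and $\delta$. Write $k,T,f,g$ for the objects attached to $(\mu,\nu)$, and add hats for $(\hat\mu,\hat\nu)$. Both $k$ and $\hat k$ are bounded above and away from zero. By \eqref{eq:zerofree}, the functions $k(x,\cdot)$, $k(\cdot,y)$ and $y\mapsto y_jk(x,y)$ are holomorphic near $\Omega_s$, with gradients bounded uniformly over $x,y\in B$. On the event where \eqref{eq:analytic} holds, their integrals against $\hat\mu-\mu$ and $\hat\nu-\nu$ are therefore at most $\Delta:=Ce^{-(1-\delta)aL}$ in absolute value.

We transfer this bound to the potentials using Hilbert's projective metric, as in~\cite{DDD24}. Since $\int k(x,y)\dd\nu(y)=1$,
\[
|\Lambda_{\hat\nu}g(x)-f(x)|=\eps\Big|\log\int k(x,y)\dd\hat\nu(y)\Big|\le C\Delta.
\]
The logarithmic cross-ratios of the kernel $e^{\ip xy/\eps}$ on $B\times B$ are at most $4/\eps$. By Birkhoff's theorem~\cite{Bir57}, $\Lambda_{\hat\nu}$ contracts the oscillation over $B$ by the factor $\tanh(1/\eps)<1$. Thus
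\[
\osc(\hat f-f)\le\tanh(1/\eps)\osc(\hat g-g)+C\Delta,
\]
and the same holds with $f$ and $g$ exchanged. Both oscillations are therefore $O(\Delta)$, and so is that of $\log(\hat k/k)$. As $\int\hat k\dd\hat\nu=1$ and $\int k\dd\hat\nu=1+O(\Delta)$, we get $\|\hat k-k\|_\infty\le C\Delta$. Finally,
\[
\hat T-T=\int y(\hat k-k)\dd\hat\nu+\int yk\dd(\hat\nu-\nu)=O(\Delta).
\]
The complement of our event contributes $O(1/n)$ to both risks.

For the lower bound, take $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$. Then
\[
T(x)=e_1\tanh\frac{x_1-b}\eps,\qquad k(x,\pm e_1)=1\pm\tanh\frac{x_1-b}\eps,
\]
where $b\in[-1,1]$ is determined by $\int T\dd\mu=0$. Let $N=1+\lceil(1+\delta)L/2\rceil$. Let $\mu$ be the law of $e_1\sin t$, where $t$ has density either $1$ or $1+\cos t\sin2Nt$ with respect to the uniform measure on $[0,2\pi]$. The moments of these two laws agree up to degree $2N-2$. For the first law, $b=0$. For the second, differentiating \eqref{eq:fourier} gives $\int\tanh(x_1/\eps)\dd\mu=Nc_N$, so $|b|\ge\eps Nc_N$. By \eqref{eq:cm}, the two values of $T(x)$, and of $k(x,e_1)$, differ by at least $ce^{-2Na}/N$ for every $x\in B$. Apply Lemma~\ref{lem:lecam}, and let $\delta\to0$.
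\end{proof}

\subsection{Quadratic regularization}

The gain in Theorem~\ref{thm:main} is not shared by all strictly convex penalties. Let $W_\eps^{\mathsf{quad}}$ be defined like $W_\eps$, with $\frac12\chi^2(\gamma\,\|\,\mu\otimes\nu)$ in place of $I(\gamma)$.

\begin{prop}\label{prop:quad}
Fix $\sigma>0$ and $\eps\in(0,1)$. For large $n$ and every $d$, the minimax risk for estimating $W^{\mathsf{quad}}_\eps$ over $\cP(B)$ is at least $cL^{-3}$.
\end{prop}
\begin{proof}
Take $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$, and let $\mu$ be symmetric. A coupling has density $1\pm u(x)$ at $(x,\pm e_1)$, where $|u|\le1$ and $\int u\dd\mu=0$. The analogue of $S_\eps$ is the maximum of $\int(x_1u-\eps u^2/2)\dd\mu$. The pointwise maximizer is odd, hence feasible, so the maximum is $\int H(x_1)\dd\mu$ with $H(r)=\max_{|u|\le1}(ru-\eps u^2/2)$.

The function $t\mapsto H(\sin t)$ is $C^1$ and piecewise smooth. On $[0,\pi/2]$, its second derivative has a single jump, at $t_0=\arcsin\eps$. Integration by parts shows that its coefficient on $\cos2mt$ is $Am^{-3}\sin(2mt_0)+O(m^{-4})$ with $A\neq0$. Since $\sin2t_0\ne0$, this coefficient has absolute value at least $cL^{-3}$ for some $m\in\{\lceil L\rceil,\lceil L\rceil+1\}$. Apply Lemma~\ref{lem:lecam} to the laws of $e_1\sin t$ under the densities $1\pm\cos2mt$, whose moments agree up to degree $2m-1$.
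\end{proof}

\section{Additional lemmas}

The first three lemmas are variants of known results on moment matching~\cite{CL11,WY20} and on the MLE for Gaussian mixtures~\cite{GV01,SG20,LB99}. We repeatedly use two elementary facts. For any $q$,
\begin{equation}\label{eq:cs}
\Big|\int q\,(p_\mu-p_{\mu'})\Big|\le h(\mu,\mu')\Big(2\int q^2(p_\mu+p_{\mu'})\Big)^{1/2}.
\end{equation}
For a compactly supported signed measure $\lambda$ and $\tau>0$,
\begin{equation}\label{eq:Q}
\int\frac{(\varphi_{\sqrt\tau}\star\mathrm d\lambda)^2}{\varphi_{\sqrt\tau}}=Q_\lambda(1/\tau),\qquad Q_\lambda(z):=\sum_{\ell\ge0}\frac{z^\ell}{\ell!}\iint\ip x{x'}^\ell\dd\lambda(x)\dd\lambda(x').
\end{equation}
The double integral is the squared norm of the tensor $\int x^{\otimes\ell}\dd\lambda$, so it is nonnegative.

\begin{lemma}\label{lem:lecam}
If two laws of the data are within $1/2$ in total variation and the corresponding parameters are at distance $\Delta$, then the minimax risk is at least $\Delta/4$. For $\delta>0$ and $n\ge n_0(\sigma,\delta)$, this applies to $(\mu,\nu)$ and $(\mu',\nu)$ whenever $\mu,\mu'\in\cP(B)$ have the same moments up to degree $(1+\delta)L$. In that case, for $\eps>0$,
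\[
\cR_{n,d}(\eps)\ge\frac14\sup_{f\in\cF_\eps}\int f\dd(\mu-\mu').
\]
\end{lemma}
\begin{proof}
The first claim is Le Cam's two-point bound. For the second, translate $\mu$ and $\mu'$ so that their common mean is zero. They are then supported in the ball of radius $2$, and Jensen's inequality gives $p_{\mu'}\ge e^{-2/\sigma^2}\varphi_\sigma$. By \eqref{eq:Q},
\[
\chi^2(p_\mu\,\|\,p_{\mu'})\le4e^{2/\sigma^2}\sum_{\ell>(1+\delta)L}\frac{(4/\sigma^2)^\ell}{\ell!}=n^{-1-\delta+o(1)}.
\]
The total variation distance between the $n$-fold products therefore tends to zero, uniformly in $d$. The last claim follows from Proposition~\ref{prop:modulus}, since the second moments of $\mu$ and $\mu'$ agree.
\end{proof}

\begin{lemma}\label{lem:mle}
Let $\mu\in\cP(B)$. Each of the following holds with probability at least $1-3/n$.
\begin{enumerate}
\item[(i)] The MLE over $\cP(B)$ satisfies $h(\hat\mu,\mu)^2\le C(\log n)^{d+1}/n$, where $C=C(d,\sigma)$.
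\item[(ii)] If $d\le N$ and $n^{1/4}\le N\le2n^{1/4}$, the MLE over the elements of $\cP(B)$ with at most $N$ atoms satisfies $h(\hat\mu,\mu)^2\le Cn^{-1/8}$, where $C=C(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=1+\sigma(\sqrt d+2\sqrt{\log n})$. For every $\mu'\in\cP(B)$, the density $p_{\mu'}$ gives mass at most $n^{-2}$ to $\{\|y\|>M\}$. Call a finite set $\mathcal G\subset\cP(B)$ a \emph{net} for $\cQ$ if each $\mu'\in\cQ$ has some $\mu''\in\mathcal G$ with $|\log p_{\mu'}-\log p_{\mu''}|\le1/n$ on $\{\|y\|\le M\}$. This implies $h(\mu',\mu'')^2\le3/n^2$.

Fix $\mu_0\in\cQ$. By the union bound and Markov's inequality, each of the following fails with probability at most $1/n$:
\begin{gather*}
\max_i\|Y_i\|\le M,\qquad\sum_i\log\frac{p_\mu}{p_{\mu_0}}(Y_i)\le n\chi^2(p_\mu\,\|\,p_{\mu_0})+\log n,\\
nh(\mu'',\mu)^2\le\sum_i\log\frac{p_\mu}{p_{\mu''}}(Y_i)+2\log(n|\mathcal G|)\quad\text{for all }\mu''\in\mathcal G.
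\end{gather*}
The last one uses $\E\sqrt{p_{\mu''}/p_\mu}\,(Y_1)\le e^{-h(\mu'',\mu)^2/2}$. Take for $\mu''$ the element of the net associated with $\hat\mu$. Since $\hat\mu$ has likelihood at least that of $\mu_0$, we get
\begin{equation}\label{eq:oracle}
h(\hat\mu,\mu)^2\le C\Big(\frac{\log(n|\mathcal G|)}n+\chi^2(p_\mu\,\|\,p_{\mu_0})\Big).
\end{equation}

To build nets, write $p_{\mu'}(y)/\varphi_\sigma(y)=\int e^{(\ip xy-\|x\|^2/2)/\sigma^2}\dd\mu'(x)$. For $\|y\|\le M$, the exponent and its gradient in $x$ are bounded by $A=(M+1)/\sigma^2$. For measures with $N$ atoms, it thus suffices to discretize the weights in $\ell_1$ and the atoms in $\ell_2$ at precision $e^{-3A}/(Cn)$. This gives $\log|\mathcal G|\le CNd(\sqrt d+\log n)$.

(i) Truncating the exponential series at order $r=\lceil C\log n\rceil$ approximates the integrand within $e^{-A}/(8n)$ by a polynomial of degree $2r$ in $x$. By Carath\'eodory's theorem, every $\mu'\in\cP(B)$ shares its moments up to this degree with a measure on $B$ having at most $(2r+1)^d$ atoms. Hence $\cP(B)$ has a net with $\log|\mathcal G|\le C(\log n)^{d+1}$. Take $\mu_0=\mu$ in \eqref{eq:oracle}.

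(ii) Here $\log|\mathcal G|\le Cn^{5/8}$. Let $\mu_0$ be the empirical measure of $N$ independent draws from $\mu$, and write $p=p_\mu$ and $q=p_{\mu_0}$. By Jensen's inequality, any two elements of $\cP(B)$ satisfy $\int p_{\mu'}^jp_{\mu''}^{1-j}\le e^{2j(j-1)/\sigma^2}$ for $j=2,3$. The case $j=2$ gives $\E\chi^2(q\,\|\,p)\le C/N$, and we fix a realization of $\mu_0$ that meets this bound. By the Cauchy--Schwarz inequality and the case $j=3$,
\[
\chi^2(p\,\|\,q)\le\chi^2(q\,\|\,p)^{1/2}\Big(\int\frac{p^3}{q^2}+1\Big)^{1/2}\le\frac C{\sqrt N}.
\]
Now apply \eqref{eq:oracle}.
\end{proof}

\begin{lemma}\label{lem:poly}
If $P$ has degree at most $m\ge1$ and $\mu,\mu'\in\cP(B)$, then
\[
\Big|\int P\dd(\mu-\mu')\Big|\le(Cm)^{m/2}\,h(\mu,\mu')\sup_B|P|,\qquad C=C(d,\sigma).
\]
\end{lemma}
\begin{proof}
Assume that $\sup_B|P|=1$. Bernstein's inequality for the growth of polynomials, applied in each variable on a cube inside $B$, gives $|P|\le C^m$ on the complex unit ball. The maximum principle on complex lines then gives $|P(z)|\le C^m(1+\|z\|)^m$ on $\mathbb C^d$. Let $Z,Z'\sim\cN(0,\sigma^2I_d)$ be independent, and set $q(y)=\E P(y+\mathrm iZ')$. For $x\in B$, the mean value property gives $\E q(x+Z)=P(x)$. Moreover, $\E q(x+Z)^2\le\E|P(x+Z+\mathrm iZ')|^2\le(Cm)^m$. Apply \eqref{eq:cs}.
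\end{proof}

The next lemma is a theorem of Bernstein--Walsh type~\cite{Sic62} for the ball, in a form that remains uniform as $s\to0$.

\begin{lemma}\label{lem:approx}
Let $s>0$, $\theta\in(0,1)$ and $m\ge1$. Suppose that $F$ is real on $B$ and holomorphic near $\Omega_s$, with $\|\nabla F\|\le M$ on $\Omega_s$. Then some polynomial $P$ of degree at most $m$ satisfies
\[
\sup_B|F-P|\le C(d,\theta)\,\frac{M\cosh s}m\,e^{-(1-\theta)sm}.
\]
\end{lemma}
\begin{proof}
Let $E_j$ denote the error of best uniform approximation by trigonometric polynomials of degree $j$. We use three classical facts.
\begin{itemize}
\item A real $2\pi$-periodic function $G$ that extends holomorphically to $\{|\mathrm{Im}\,t|<s\}$ with modulus at most $1$ has $E_j(G)\le\frac8\pi e^{-s(j+1)}$~\cite{Ach56}.
\item For $G\in C^1$, we have $E_j(G)\le CE_j(G')/(j+1)$~\cite[Chapter~7]{DL93}.
\item There is a polynomial $K$ of degree at most $m$ such that the operator $\mathsf KF(\omega)=\int K(\ip\omega{\omega'})F(\omega')\dd\omega'$ on the sphere $\mathbb S^d\subset\R^{d+1}$ fixes all polynomials of degree at most $(1-\theta)m$, and $\int|K(\ip\omega{\omega'})|\dd\omega'\le C(d,\theta)$. It is obtained by truncating the expansion in spherical harmonics with a smooth cutoff~\cite[Section~2.6]{DX13}.
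\end{itemize}

Regard $F$ as a function on $\mathbb S^d$ that does not depend on the last coordinate. Fix $\omega\in\mathbb S^d$, and let $G(t)$ be the average of $F(\omega\cos t+v\sin t)$ over unit vectors $v\perp\omega$. For complex $t$, the real and imaginary parts of $\omega\cos t+v\sin t$ have norms $\cosh(\mathrm{Im}\,t)$ and $|\sinh(\mathrm{Im}\,t)|$. Hence $G$ is even, and holomorphic on $\{|\mathrm{Im}\,t|<s\}$ with $|G'|\le\sqrt2M\cosh s$. The first two facts give a polynomial $q$ of degree at most $(1-\theta)m$ such that, for real $t$,
\[
|G(t)-q(\cos t)|\le\eta:=C(\theta)\frac{M\cosh s}me^{-(1-\theta)sm}.
\]
In the integral defining $\mathsf KF(\omega)$, we may replace $F(\omega')$ by $G(\arccos\ip\omega{\omega'})$. Thus $|\mathsf KF(\omega)-q(1)|\le C\eta$, while $|q(1)-F(\omega)|\le\eta$. Finally, $\mathsf KF$ is a polynomial of degree at most $m$ that is even in $\omega_{d+1}$. Substituting $\omega_{d+1}^2=1-\|x\|^2$ gives $P$.
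\end{proof}

The last two lemmas are free of the dimension. The first smooths a potential by the heat flow and extrapolates back to time zero, in the spirit of simulation-extrapolation~\cite{CS94}. It works because the iterated Laplacians of a log-Laplace transform obey dimension-free bounds.

\begin{lemma}\label{lem:heat}
Let $\eps\in(0,1]$, $f\in\cF_\eps$ and $\mu,\mu'\in\cP(B)$. For every integer $m\ge16$,
\[
\Big|\int f\dd(\mu-\mu')\Big|\le\frac C{\eps m}e^{-\eps^2m/800}+Cm^m\sqrt{h(\mu,\mu')},\qquad C=C(\sigma).
\]
\end{lemma}
\begin{proof}
Put $\lambda=\mu-\mu'$, $h=h(\mu,\mu')$ and $t=8/m$. With $G\sim\cN(0,I_d)$, define
\[
u(\tau)=\int\E f(x+\sqrt\tau G)\dd\lambda(x).
\]
We wish to bound $u(0)$, and we first bound $u$ on $[t,2t]$. Applying \eqref{eq:cs} to $q(y)=e^{\ip\xi y}$ gives $|\int e^{\ip\xi x}\dd\lambda(x)|\le Ch$ for $\xi\in B$. Integrating in $\xi$ against $\lambda$ yields $Q_\lambda(1)\le Ch$. The double integrals in \eqref{eq:Q} lie in $[0,4]$, so
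\[
Q_\lambda(m/8)\le m^mQ_\lambda(1)+4\sum_{\ell>m}\Big(\frac{em}{8\ell}\Big)^\ell\le Cm^mh+4e^{-m}.
\]
Since $f$ is $1$-Lipschitz, the Gaussian Poincar\'e inequality gives $\operatorname{Var}f(\sqrt\tau G)\le\tau\le1$ for $\tau\le2t$. As $\lambda$ has total mass zero, the Cauchy--Schwarz inequality and \eqref{eq:Q} imply
\begin{equation}\label{eq:smooth}
|u(\tau)|\le Q_\lambda(1/\tau)^{1/2}\le Cm^{m/2}\sqrt h+2e^{-m/2},\qquad\tau\in[t,2t].
\end{equation}

Next we bound the derivatives of $u$. The $\ell$th derivative of $f$ at a point is $\eps^{1-\ell}$ times the $\ell$th cumulant tensor of a probability measure on $B$. By the formula expressing cumulants in terms of moments,
\[
\Delta^Jf=\eps^{1-2J}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\ \E\prod_{j=1}^J\ip{\xi_{\pi(2j-1)}}{\xi_{\pi(2j)}}.
\]
Here $\pi$ ranges over the partitions of $\{1,\dots,2J\}$, $\pi(i)$ is the block containing $i$, and the $\xi_b$ are independent draws from that measure, one for each block $b$. Each expectation is at most $1$ in absolute value, and $\sum_\pi|\pi|!\le(2J)!\,2^{2J}$. By the heat equation,
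\[
|u^{(J)}|\le2\cdot2^{-J}\sup|\Delta^Jf|\le2\eps\,(2J)!\,(2/\eps^2)^J.
\]

Interpolate $u$ at the nodes $t(1+i/J)$, $0\le i<J$, and evaluate the interpolant at $0$. The error is at most
\[
\frac{(2t)^J}{J!}\sup|u^{(J)}|\le2\eps\Big(\frac{64J}{\eps^2m}\Big)^J.
\]
The absolute values of the Lagrange weights sum to at most
\[
\sum_{i<J}\frac{(2J)^{J-1}}{i!\,(J-1-i)!}\le(4e)^J\le11^J.
\]
Choose $J=\max\{1,\lfloor\eps^2m/200\rfloor\}$. The error is then $128/(\eps m)$ if $\eps^2m<200$, and at most $2\eps e^{-\eps^2m/400}$ otherwise. In both cases it is at most $C(\eps m)^{-1}e^{-\eps^2m/800}$. Since $11^J\le11e^{m/80}$, the claim follows from \eqref{eq:smooth}.
\end{proof}

\begin{lemma}\label{lem:pca}
Let $\eps>0$ and $\mu,\nu\in\cP(B)$, and let $\Pi$ be the orthogonal projection onto a subspace $V$. If $\int\ip vx^2\dd(\mu+\nu)\le\eta$ for all unit vectors $v\perp V$, then
\[
|S_\eps(\mu,\nu)-S_\eps(\Pi\mu,\Pi\nu)|\le e^{4/\eps}\eta.
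\]
\end{lemma}
\begin{proof}
Write $x^\perp=x-\Pi x$. Let $\gamma$ be optimal for $(\mu,\nu)$, and let $\gamma'\in\cM(\mu,\nu)$ have density $k_{\Pi\mu,\Pi\nu}(\Pi x,\Pi y)$ with respect to $\mu\otimes\nu$. Projection does not increase $I(\gamma)$, and it preserves $I(\gamma')$. Therefore
\[
\int\ip{x^\perp}{y^\perp}\dd\gamma'\le S_\eps(\mu,\nu)-S_\eps(\Pi\mu,\Pi\nu)\le\int\ip{x^\perp}{y^\perp}\dd\gamma.
\]
Both couplings have densities of the form $\alpha(x)\beta(y)e^{\ip{Ax}{Ay}/\eps}$ with $A\in\{I_d,\Pi\}$. By the bounds on the potentials, $0\le\alpha\le e^{1/\eps}$ and $0\le\beta\le e^{2/\eps}$. Expanding in monomials gives $e^{\ip{Ax}{Ay}/\eps}=\sum_j\psi_j(x)\psi_j(y)$, with $\sum_j\psi_j^2\le e^{1/\eps}$ on $B$. The hypothesis implies $\|\int x^\perp q\dd\mu\|\le\sqrt\eta\,\|q\|_{L^2(\mu)}$ for every $q$, and likewise for $\nu$. Each of the two integrals above is thus bounded in absolute value by
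\[
\sum_j\Big\|\int x^\perp\alpha\psi_j\dd\mu\Big\|\,\Big\|\int y^\perp\beta\psi_j\dd\nu\Big\|\le\eta\,e^{3/\eps}\sum_j\|\psi_j\|_{L^2(\mu)}\|\psi_j\|_{L^2(\nu)}\le e^{4/\eps}\eta.\qedhere
\]
\end{proof}

\end{document}
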